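# RANSAC is Optimal for Black-Box Robust Compressed Sensing using Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing with a generative prior recovers a vector in the range of a network $G:\mathbb R^k\to\mathbb R^n$ from $m\ll n$ linear measurements. Its theory takes for granted a solver that optimizes over this range. We determine how many calls to such a solver are needed when an $\epsilon$ fraction of the measurement vectors and responses are corrupted. The solver may minimize any convex loss exactly over the non-convex range, or sample from a posterior with log-concave likelihood. For $k+\log n\ll m\ll n/\log^{10}n$, we prove that the best possible success probability with $T$ adaptive calls is
$$1-\big(1-(1-\epsilon\pm o(1))^{k+1}\big)^T\pm o(1).$$
This is the success probability of RANSAC, which fits random subsets of $k+1$ measurements until one is clean. The lower bound is unconditional. It holds for noiseless Gaussian measurements of a random signal from a random union of subspaces, and it excludes even weak correlation with the signal. In contrast, for random expansive networks of fixed depth, an algorithm that reads the weights is robust in polynomial time.

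## 1 Introduction

In compressed sensing one observes $y=Ax^*+\eta$, where $A\in\mathbb R^{m\times n}$ has far fewer rows than columns, and reconstructs $x^*$ with the help of a prior. Bora, Jalal, Price and Dimakis [6] took the prior to be the range of a $d$-layer network $G$. They showed that minimizing $\|AG(z)-y\|^2$ recovers $x^*$ from $O(kd\log n)$ Gaussian measurements. This problem is non-convex, but gradient descent handles it well in practice, so much of the theory treats it as a primitive.

Least squares breaks down when some rows of $A$ and entries of $y$ are corrupted. Jalal, Liu, Dimakis and Caramanis [22] showed that a small constant fraction of outliers costs only a constant factor in measurements, even with heavy tails. Their estimator solves a different optimization problem, a median-of-means tournament, and they close by asking why that problem can be solved.

The most general answer would be a reduction: whoever can invert $G$ on clean data can also invert it on corrupted data. Many robust methods have this form. They reweight, trim or filter the data, and then call an ordinary solver again.

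One such reduction works for every generator. RANSAC [17] fits $k+1$ random measurements and repeats until it draws a subset without outliers. It needs about $(1-\epsilon)^{-(k+1)}$ calls, which exceeds $10^{23}$ for $\epsilon=0.1$ and the latent dimension $k=512$ used in [22]. This cost is a standard motivation for modern robust algorithms [13].

We prove that no black-box reduction does better, unless it takes nearly enough measurements to dispense with the prior.

### 1.1 Contributions

- **(Optimality of RANSAC)** We determine the optimal success probability for every number of solver calls (Theorem 5.5). The optimal number of calls is $(1-\epsilon)^{-(1+o(1))k}$ throughout the range $k+\log n\ll m\ll n/\log^{10}n$. In a narrower range, RANSAC is optimal up to a factor $1+o(1)$. The bound covers adaptive use of squared, $\ell_1$ and Huber losses, projections, and exact posterior sampling.

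- **(Analysis)** We construct a contamination whose posterior obeys a dichotomy (Lemma 5.3). A convex set either meets many irrelevant pieces of the prior, or captures the signal essentially only when a specified set of measurements is almost free of outliers. Each solver call is therefore worth at most one RANSAC trial.

- **(Beyond black-box access)** For random expansive networks of fixed depth, we give a polynomial-time algorithm for the heavy-tailed, corrupted model of [22]. It uses essentially $O(k)$ measurements (Theorem 5.6).

### 1.2 Related work

RANSAC is due to Fischler and Bolles [17]. It is analyzed and refined for subspace recovery in [1, 9], and Hardt and Moitra [19] prove conditional worst-case hardness for that problem. These works do not give lower bounds for reductions to a solver.

Sever [13], robust gradient descent [25] and iterative trimming [26] make a base learner robust. For non-convex problems, Sever guarantees an approximate critical point. Our theorem shows that no such wrapper can guarantee recovery efficiently for all generators, even with a globally optimal base learner.

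For $s$-sparse signals, efficient robust algorithms use about $s^2\log n$ samples [3, 24], and there is evidence that the quadratic loss is necessary [8, 15]. Chen, Koehler, Moitra and Yau [10] prove a lower bound for minimizing a single convex surrogate loss. Hazan and Koren [21] prove lower bounds relative to optimization oracles in online learning.

We borrow two ideas for the lower bound. Choosing outliers that cancel low moments along a hidden direction comes from [15, 16]. Writing a weakly coupled measure as a strongly log-concave mixture of product measures comes from Bauerschmidt and Bodineau [5]. Theorem 5.6 combines the iteration of Joshi, Li, Plan and Yılmaz [23] with robust mean estimation [12, 14], in the manner of [25].

## 2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $A_S,y_S$ for the rows indexed by $S\subseteq[m]$. For a subspace $E$, $P_E$ is the orthogonal projection and $\gamma_E$ is the standard Gaussian measure on $E$, with $\gamma=\gamma_{\mathbb R^n}$. The standard normal density is $\varphi$. For a set $\mathcal C$, put $\pm\mathcal C=\mathcal C\cup(-\mathcal C)$.

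Outside Theorem 5.6 and its proof, $\epsilon\in(0,1/2)$ is fixed, constants depend only on $\epsilon$, and $n$ is sufficiently large.

## 3 Problem formulation

**Definition 1 (Instance).** An instance consists of a ReLU network $G:\mathbb R^k\to\mathbb R^n$, a vector $x^*$ in its range, and an arbitrary distribution $Q$. We observe $m$ independent samples $(a_i,y_i)$ from $(1-\epsilon)P+\epsilon Q$. Under $P$, $a\sim N(0,I_n)$ and $y=\langle a,x^*\rangle$.

This is the Gaussian, noiseless case of the model in [22]. An algorithm can add noise itself, so our lower bound also holds with independent noise.

**Definition 2 (Black-box algorithm).** A black-box algorithm sees $(A,y)$ and may use randomness and unlimited computation. It accesses $G$ through adaptive queries of three kinds.

- $\mathrm{Min}(f)$ returns a global minimizer of $f(G(z))$. Here $f(x)=\ell(Mx)$ for any matrix $M$ and any finite, convex, coercive function $\ell$. The tie-breaking rule is part of the instance.
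- $\mathrm{Sample}(f)$, for finite, convex, coercive $f$, returns $z$ such that $G(z)$ has density proportional to $e^{-f}$ with respect to $k$-dimensional volume on the range.
- $\mathrm{Eval}(z)$ returns $G(z)$, together with the Jacobian if it exists.

Queries of the first two kinds are *solver calls*.

The function $f$ may depend arbitrarily on the data and on earlier answers. When the range is a union of $k$-dimensional subspaces, Sample includes posterior sampling under the corresponding mixture of rank-$k$ Gaussians. Averaging such samples estimates the denoisers and scores used by diffusion methods.

## 4 The Algorithm

**Algorithm 1 (RANSAC [17]).** Repeat the following at most $T$ times.

1. Draw a uniformly random $S\subseteq[m]$ of size $k+1$.
2. Call Min with $f(x)=\|A_Sx-y_S\|^2$ to obtain $z$.
3. If $G(z)$ satisfies more than half of the $m$ equations, output it and stop.

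If each sample is clean with probability $q$, then $T$ independent trials succeed with probability
$$\mathsf R_T(q)=1-(1-q^{k+1})^T .$$

**Computational considerations.** Each call ignores most of the data, and nothing is learned from a failed trial. We will show that neither feature loses anything.

## 5 Theoretical results

We first construct the outliers and describe the posterior they induce.

### 5.1 A contamination that hides the signal

For a large constant $C_1$, set
$$D=\lceil20\log n\rceil,\qquad L=C_1D^{5/2},\qquad \beta=100L^2,\qquad \delta=100\sqrt{m/n},$$
$$\tau=(1+\delta)/n,\qquad 1-\epsilon_0=(1-\epsilon)e^{L^2\delta},\qquad q=1-\epsilon+4L\sqrt\delta .$$
In Lemmas 5.1–5.4 we assume that $2\le k<m$, that $m\ge\log n$, and that $L^2\delta$ is below a small constant. In particular, $\epsilon_0\ge\epsilon/2$, $\beta\delta\le1/4$ and $q\le1-\epsilon/2$.

The first lemma makes a distribution with a large atom at $y$ look almost symmetric under small exponential tilts.

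**Lemma 5.1.** *For $|y|\le\sqrt D$ there is a probability measure $\rho_y$ on $[-L,L]$, continuous in $y$, with the following property. Let*
$$\nu_y=(1-\epsilon_0)\,\mathrm{Dirac}_y+\epsilon_0\,\rho_y*N(0,1),\qquad \psi_y(h)=\log\int e^{hu}\,\nu_y(du).$$
*Then $\psi_y'(0)=0$, $\psi_y\ge0$ and $0\le\psi_y''\le\beta$. The odd part $o_y$ of $\psi_y$ satisfies $|o_y'(h)|\le n^{-19}$ for $|h|\le h_0:=D/(2e^2L)$.*

For $|y|>\sqrt D$, let $\rho_y=\mathrm{Dirac}_0$. Given $x$, consider the sum of two measures on triples $(a,y,v)$.

- The *inlier* measure has mass $1-\epsilon_0$, with $a\sim\gamma$, $y=\langle a,x\rangle$ and $v=0$.
- The *outlier* measure is $\epsilon_0\,\varphi(y)\,dy\;\rho_y(dv)\;e^{v\langle a,x\rangle-v^2/2}\,\gamma(da)$.

Let $Z(x)$ be the total mass. Draw $x^*$ with density proportional to $Z(x)^m$ with respect to $N(0,\tau I_n)$. Then draw $m$ independent samples from the normalized sum at $x=x^*$.

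Let $B\subseteq[m]$ be the set of outliers. Put
$$X=x^*/\sqrt\tau,\qquad K_B=\ker A_{[m]\setminus B},\qquad \Sigma=\tau AA^\top.$$
Call $(A,y)$ *typical* if the eigenvalues of $\Sigma$ lie in $[1+\delta/2,1+2\delta]$ and $n^{-2}\le|y_i|\le\sqrt D$ for all $i$.

**Lemma 5.2.** *With probability $1-O(1/n)$, the data are typical and*
$$1\le\|x^*\|^2\le1+2\delta.\tag{1}$$
*Given any $x^*$ satisfying (1), the samples are distributed as in Definition 1 for some $Q$. Conditionally on typical $(A,y)$, the following hold.*

*(a) Given also $(B,v)$, the vector $X$ is Gaussian with covariance $P_{K_B}$, and $\langle a_i,X\rangle=y_i/\sqrt\tau$ for $i\notin B$.*

*(b) For every $\theta\in\mathbb R^n$, $\mathbb E e^{\langle\theta,X\rangle}\le2e^{2\beta\|\theta\|^2}$.*

*(c) $B$ can be coupled with a set $B'$ that omits each index independently with probability $q$, so that $\Pr[B\supseteq B']\ge1-1/n$.*

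### 5.2 Main results

Put $\alpha=\epsilon/(2\log n)$ and $p=n^{-2k}$, and let $r$ be the smallest odd integer that is at least $(2/\alpha)\log n$. A set $U\subseteq[m]$ with $|U|\ge k+1$ is *nearly clean* if
$$|B\cap U|\le\alpha(|U|-k-1).$$
For $|U|=k+1$, this says that $U$ is a successful RANSAC draw. Define also
$$\mathcal C^+=\bigcup_{0<t\le2r}t\,\mathcal C,\qquad E_S=\{x:A_Sx\in\mathbb R y_S\},\qquad E_\emptyset=\mathbb R^n.$$
For typical data and $|S|\le k$, the subspace $E_S$ has codimension at most $k-1$.

**Lemma 5.3.** *There is $H=O(k\log^{10}n)$ such that, conditionally on typical data, every convex set $\mathcal C\subseteq\mathbb R^n$ satisfies one of the following.*

*(i) For some $U$ with $|U|\ge k+1$, $\ \Pr[X\in\pm\mathcal C\text{ and }U\text{ is not nearly clean}]\le p$.*

*(ii) For some $S$ with $|S|\le k$, $\ \gamma_{E_S}(\mathcal C^+)\ge e^{-H}$.*

If (i) fails, then $\pm\mathcal C$ contains a few posterior draws whose outlier sets cover all but $k$ measurements. Their signed sum has Gaussian spread in all but $k$ directions, and convexity gives (ii). The next lemma shows that a random piece of the prior supplies the missing directions.

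**Lemma 5.4.** *Let $E$ be a subspace of codimension at most $k-1$, and let $W$ be a uniformly random $(k-1)$-dimensional subspace. If each set $\mathcal A(W)$ is invariant under translation by $W$, then*
$$\mathbb E\,\gamma_E(\mathcal A(W))\le n^k\big(\mathbb E\,\gamma(\mathcal A(W))\big)^{1/5}.$$

These lemmas lead to our main theorem, proved in Appendix E.

**Theorem 5.5.** *For every $\epsilon\in(0,1/2)$ there is a constant $C$ with the following property. Let $n\ge C$, $2\le k<m$, $m\ge\log n$ and $T\ge0$. Put*
$$\kappa_-=\sqrt{\frac{\log n}{m}}+\frac km,\qquad \kappa_+=C\Big(\frac{m\log^{10}n}{n}\Big)^{1/4},\qquad N=\lceil e^{Ck\log^{10}n}\rceil .$$

*(a) If $\kappa_-<1/2-\epsilon$, then on every instance Algorithm 1 outputs $x^*$ with probability at least $\mathsf R_T(1-\epsilon-\kappa_-)-n^{-2}$.*

*(b) If $\kappa_+\le\epsilon/2$, there is a distribution on instances under which every black-box algorithm with at most $T$ solver calls and $\sqrt N$ evaluations satisfies*
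$$\Pr\Big[|\langle\hat x,x^*\rangle|>\frac{C\log^3n}{\sqrt n}\|\hat x\|\|x^*\|\Big]\le\mathsf R_T(1-\epsilon+\kappa_+)+\frac Cn ,$$
*where $\hat x$ is its output. Under this distribution, the range of $G$ is a union of $N$ independent uniform $k$-dimensional subspaces, and $x^*$ has a uniform direction in a uniformly chosen one of them.*

**Oracle complexity.** Suppose that $k\to\infty$, $k+\log n=o(m)$ and $m=o(n/\log^{10}n)$. Then $\kappa_\pm\to0$, so success probability $1/2$ takes $(1-\epsilon)^{-(1+o(1))k}$ calls.

If moreover $k^2\log n=o(m)$ and $m=o(n/(k^4\log^{10}n))$, then $k\kappa_\pm\to0$. The derivative of $1-(1-a)^T$ with respect to $\log a$ is at most one. Hence the optimal worst-case success probability is $\mathsf R_T(1-\epsilon)+o(1)$, uniformly in $T$. The optimal number of calls for success probability $1/2$ is then
$$(\log2+o(1))\,(1-\epsilon)^{-(k+1)}.$$

**Sample complexity.** The upper limit on $m$ is tight up to logarithms. Any $n$ inliers determine $x^*$. So when $m$ is a large multiple of $n$, with high probability $x^*$ is the only vector satisfying most of the equations, and no calls are needed.

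**Statistical accuracy and robustness.** The hard instances are statistically easy. Without outliers, one least-squares call recovers $x^*$. With outliers and small $\epsilon$, one exact solution of the tournament in [22] recovers it from $O(k+\log N)$ measurements, since their proof depends only on the number and dimension of the subspaces. Solving that tournament therefore takes exponentially many calls to the ordinary solver.

### 5.3 Beyond black-box access

The hard generator has exponentially many weights, and Theorem 5.5 says nothing about algorithms that exploit the weights of a particular network. Such algorithms can be efficient.

Let $G(z)=\mathrm{relu}(W_d\cdots\mathrm{relu}(W_1z))$, and assume
$$\big\|W_i^\top\mathrm{diag}(\mathbf 1\{W_ix>0\})W_i-I\big\|\le4^{-d}\qquad\text{for all }i\text{ and all }x\neq0.\tag{2}$$
This is a special case of the weight distribution condition of Hand and Voroninski [18]. For fixed $d$, it holds with probability $1-de^{-\Omega(k)}$ when $W_i\in\mathbb R^{n_i\times n_{i-1}}$ has independent $N(0,2/n_i)$ entries and each $n_i/n_{i-1}$ exceeds a constant depending on $d$ [11].

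**Theorem 5.6.** *Assume (2), and let $x^*=G(z^*)$ with $\|z^*\|\le R$. Let the rows be i.i.d. and isotropic, with $\mathbb E\langle a,u\rangle^4\le C_4\|u\|^4$ for all $u$. Let the noise be i.i.d., independent of the rows and centered, with variance at most $\sigma^2$. An adversary replaces any $\epsilon m$ samples.*

*There are $c,C$, depending only on $d$ and $C_4$, with the following property. Suppose $0<\omega<R$, $k'\ge k+\log\log(3R/\omega)$, $m\ge Ck'$ and $\epsilon\le c$. Then a polynomial-time algorithm, given the weights and these parameters, achieves with probability at least $1-e^{-k'}$*
$$\|\hat x-x^*\|\le C\sigma\big(\sqrt\epsilon+\sqrt{k'/m}\big)+\omega .$$

## 6 Conclusion

The ability to invert a generator, even exactly and for every convex loss, provides no more robustness than RANSAC already extracts. Any explanation of efficient robust recovery must use further structure, such as (2). It remains open which such structure trained networks have, and how the number of calls behaves for $n/\log^{10}n\lesssim m\lesssim n$.

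## A Proof of Lemma 5.1

Let $\lambda=(1-\epsilon_0)/\epsilon_0\le2/\epsilon$, let $g\sim N(0,1)$, and let $T_j$ be the Chebyshev polynomials. For odd $j\le D$, define the real numbers
$$b_j=-\lambda\,\mathbb E\,T_j\big((y+\mathrm ig)/L\big).$$
The coefficient of $z^l$ in $T_j$ has magnitude at most $j^l/l!$, so $|T_j(z)|\le\sinh(j|z|)$ for odd $j$. Thus $|b_j|=O(\lambda D^{3/2}/L)$, and $2\sum_j|b_j|\le1$ when $C_1$ is large.

Let $\rho_y$ have density $1+2\sum_jb_jT_j(v/L)$ with respect to the arcsine law on $[-L,L]$. Orthogonality gives $\int T_j(v/L)\,d\rho_y=b_j$, and hence
$$\int v^j\,\rho_y(dv)=-\lambda\,\mathbb E(y+\mathrm ig)^j\qquad\text{for odd }j\le D.\tag{3}$$

The moment generating function of $\nu_y$ is
$$M(h)=e^{h^2/2}\Big[(1-\epsilon_0)\,\mathbb Ee^{h(y+\mathrm ig)}+\epsilon_0\int e^{hv}\rho_y(dv)\Big].$$
Write $M_{\rm e},M_{\rm o}$ for its even and odd parts. By (3), the Taylor coefficients of $M_{\rm o}$ vanish through degree $D$. In particular $\psi_y'(0)=0$, and convexity gives $\psi_y\ge0$.

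The quantity $\psi_y''(h)$ is the variance of $\nu_y$ tilted by $e^{hu}$. This tilt is a mixture of an atom at $y$ and Gaussians $N(v+h,1)$ with $|v|\le L$.

- If $|h|\le8L$, its second moment is at most $1+81L^2$.
- If $|h|>8L$, the atom has weight at most $\lambda e^{2L|h|-h^2/2}\le\lambda e^{-h^2/4}$. The second moment about $h$ is then at most $1+L^2+4\lambda h^2e^{-h^2/4}\le1+L^2+6\lambda$.

In both cases $\psi_y''\le\beta$. Consequently $|\psi_y'(h)|$ and $|o_y'(h)|$ are at most $\beta|h|$.

On the complex disc $|h|\le D/L$ we have $|M_{\rm o}|\le2e^D$. The Schwarz lemma gives $|M_{\rm o}|\le2e^{-D}\le2n^{-20}$ on $|h|\le2h_0$. Cauchy's estimate then gives $|M_{\rm o}'|\le2n^{-20}/h_0$ on $|h|\le h_0$. For real $|h|\le h_0$, since $M(\pm h)\ge1$,
$$|o_y'(h)|=\frac{|M_{\rm o}'M_{\rm e}-M_{\rm e}'M_{\rm o}|}{M(h)M(-h)}\le|M_{\rm o}'|+\beta|h||M_{\rm o}|\le n^{-19}.\qquad\square$$

## B Proof of Lemma 5.2

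**The norm of the signal.** Put $w=\|x\|^2-1$. Integrating out $a$ gives
$$Z(x)=1-\epsilon_0+\epsilon_0\iint e^{v^2w/2}\rho_y(dv)\varphi(y)\,dy\le e^{L^2|w|/2}.$$
Under $N(0,\tau I)$ we have $w=\delta+(1+\delta)(\chi_n^2/n-1)$. Under this law, Jensen's inequality and Fact G.1 give
$$\mathbb EZ^m\ge1,\qquad \mathbb EZ^{2m}\le2e^{mL^2\delta+8m^2L^4/n}\le2e^m,\qquad\Pr[w\notin[0,2\delta]]\le2e^{-300m}.$$
By Cauchy–Schwarz, $x^*$ violates (1) with probability at most $1/n$.

Under (1) we have $1\le Z\le e^{L^2\delta}$. The inlier weight $(1-\epsilon_0)/Z$ is then at least $1-\epsilon$, as Definition 1 requires.

**Typicality.** Fix $x^*$ satisfying (1). The density of $y_i$ is at most the $N(0,\|x^*\|^2)$ density plus $2\varphi$. So the conditions on $y$ fail with probability $O(1/n)$.

Given $(B,v)$, we have $A=\Gamma+vx^{*\top}$ with $\Gamma$ a standard Gaussian matrix. With probability $1-O(e^{-2m})$, we have $\|\Gamma x^*\|\le5\sqrt m$ and $\|\Gamma\Gamma^\top/n-I\|\le7\sqrt{m/n}$. Since $\|v\|\le L\sqrt m$, it follows that
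$$\|AA^\top/n-I\|\le7\sqrt{m/n}+3L^2m/n\le\delta/10.$$
This implies the condition on $\Sigma$.

**The posterior.** The factor $Z^m$ in the prior cancels the normalization of the samples. Given $(A,y,B,v)$, the signal therefore has law $N(0,\tau I)$, tilted by $\exp(\sum_{i\in B}v_i\langle a_i,x\rangle)$ and conditioned on the inlier equations. This proves (a).

Now condition only on typical $(A,y)$. Put $u=Ax^*$ and $J=I-\Sigma^{-1}$, so that $(\delta/3)I\preceq J\preceq2\delta I$. The likelihood depends on the signal only through $u$. Hence
$$X=\tau^{-1/2}A^\dagger u+P_{\ker A}\,g,\tag{4}$$
where $A^\dagger$ is the pseudoinverse and $g\sim\gamma$ is independent of $u$.

The $N(0,\Sigma)$ density is proportional to $e^{u^\top Ju/2}\prod_i\varphi(u_i)$, and $\varphi(u_i)e^{v_iu_i-v_i^2/2}=\varphi(u_i-v_i)$. So the posterior of $u$ is proportional to
$$e^{u^\top Ju/2}\prod_i\nu_{y_i}(du_i).$$

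Introduce $h$ with conditional law $N(Ju,J)$ given $(u,B)$. Given $h$, the pairs $(u_i,\mathbf 1\{i\in B\})$ are independent, and
$$\Pr[i\notin B\mid h]=(1-\epsilon_0)e^{h_iy_i-\psi_{y_i}(h_i)}.\tag{5}$$
The law $\mu$ of $h$ has density proportional to $\exp(-\frac12h^\top J^{-1}h+\sum_i\psi_{y_i}(h_i))$. Its potential has Hessian at least $J^{-1}-\beta I\succeq I/(4\delta)$.

**The posterior mean.** Let $\mu_0$ be obtained from $\mu$ by replacing each $\psi_{y_i}$ with its even part. It is symmetric and obeys the same Hessian bound. By Fact G.2,
$$\mu_0(|h_i|>h_0)\le2e^{-h_0^2/(8\delta)}\le2n^{-20}.$$
Lemma 5.1, the bound $|o_y'(h)|\le\beta|h|$ and Cauchy–Schwarz give $\mathbb E_{\mu_0}o_{y_i}'(h_i)^2\le n^{-9}$. The second part of Fact G.2 now gives $\|\mathbb E_\mu h\|\le4\delta n^{-4}$. Since $\mathbb Eh=J\,\mathbb Eu$, we obtain $\|\mathbb Eu\|\le1$.

**Proof of (b).** For $s\in\mathbb R^m$,
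$$\mathbb Ee^{\langle s,u\rangle}=e^{-s^\top J^{-1}s/2}\,\mathbb Ee^{\langle J^{-1}s,h\rangle}.$$
Apply Fact G.2 with $\Lambda=J^{-1}-\beta I$, and use
$$J^{-1}\Lambda^{-1}J^{-1}-J^{-1}=\beta(I-\beta J)^{-1}\preceq2\beta I.$$
This gives $\log\mathbb Ee^{\langle s,u\rangle}\le\|s\|+\beta\|s\|^2$. Since $\|\tau^{-1/2}A^\dagger\|\le1$, equation (4) yields
$$\log\mathbb Ee^{\langle\theta,X\rangle}\le\|\theta\|+(\beta+\tfrac12)\|\theta\|^2\le\log2+2\beta\|\theta\|^2 .$$

**Proof of (c).** By Fact G.2 and the bound on $\mathbb Eh$, we have $\|h\|_\infty\le6\sqrt{\delta\log n}$ with probability at least $1-1/n$. For such $h$, the probability in (5) is at most
$$(1-\epsilon)\exp\big(L^2\delta+6\sqrt{\delta D\log n}\big)\le q.$$
Given $h$, generate $B$ and $B'$ from the same independent uniform variables. $\square$

## C Proof of Lemma 5.3

Suppose that (i) fails. Let $(X_j,B_j,v^{(j)})$, $j\le r$, be independent posterior draws.

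**Step 1: covering the measurements.** Reveal the draws in order, and let $U$ be the set of indices not yet covered by any $B_j$.

Suppose $|U|=k+b$ with $b\ge1$. With conditional probability greater than $p$, the next draw lies in $\pm\mathcal C$ and covers more than $\alpha(b-1)$ elements of $U$. It then covers at least $\max\{1,\alpha(b-1)\}\ge\alpha b/2$ of them. If instead $|U|\le k$, the next draw still lies in $\pm\mathcal C$ with probability greater than $p$.

We have $(1-\alpha/2)^rm<1$. So with probability at least $p^r$, all draws lie in $\pm\mathcal C$ and at most $k$ indices remain uncovered. By the pigeonhole principle, there are fixed signs $s_1,\dots,s_r$ and a fixed $S$ with $|S|\le k$ for which
$$Y=2\sum_js_jX_j,\qquad\mathcal E=\Big\{\bigcup_jB_j=[m]\setminus S\Big\}$$
satisfy
$$\Pr[\mathcal E,\ Y\in2r\mathcal C]\ge p_1:=(p/2)^rn^{-k}.\tag{6}$$
Here we used the convexity of $\mathcal C$.

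**Step 2: a common Gaussian component.** Let $K=\ker A_S$. On $\mathcal E$, every $K_{B_j}$ is contained in $K$. We claim that $4\sum_jP_{K_{B_j}}\succeq P_K$.

For $x\in K$, split $Ax=\sum_ju^{(j)}$ into vectors with disjoint supports, with $u^{(j)}$ supported in $B_j$. Put $x_j=A^\dagger u^{(j)}$, and add $P_{\ker A}x$ to $x_1$. Then $x_j\in K_{B_j}$ and $\sum_jx_j=x$. Since $A$ has condition number at most two, $\sum_j\|x_j\|^2\le4\|x\|^2$. The claim follows from
$$\|x\|^2=\sum_j\langle P_{K_{B_j}}x,x_j\rangle\le2\|x\|\Big(\sum_j\|P_{K_{B_j}}x\|^2\Big)^{1/2}.$$

By Lemma 5.2(a), conditionally on $\mathcal E$ we may therefore write $Y=Y'+g_K$. Here $g_K\sim\gamma_K$ is independent of $Y'$, and $Y'$ lies in the affine subspace
$$F=\Big\{x:A_Sx=2\Big(\sum_js_j\Big)\tau^{-1/2}y_S\Big\}.$$

**Step 3: moving the center near the origin.** The function $\Phi(z)=\Pr[z+g_K\in2r\mathcal C]$ is log-concave on $F$ by Fact G.3. So $\mathcal D=\{z\in F:\Phi(z)\ge p_1/2\}$ is convex. By (6), $\Pr[\mathcal E,\ Y'\in\mathcal D]\ge p_1/2$.

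Let $\Delta$ be the distance from the origin to $\mathcal D$. If $\Delta>0$, some unit vector $\theta$ satisfies $\langle\theta,z\rangle\ge\Delta$ on $\mathcal D$. The symmetry of $g_K$, Lemma 5.2(b) and the Chernoff bound give
$$p_1/4\le\Pr[\langle\theta,Y\rangle\ge\Delta]\le2^re^{-\Delta^2/(32r\beta)}.$$
Now $r=O(\log^2n)$, $\beta=O(\log^5n)$ and $\log(1/p_1)=O(k\log^3n)$. Thus $\mathcal D$ contains a point $z$ with $\|z\|^2=O(k\log^{10}n)$.

Write $z=z_0+z_1$ with $z_1\in K$ and $z_0\perp K$. A Gaussian change of measure and Cauchy–Schwarz give $\Phi(z)^2\le\Phi(z_0)e^{\|z_1\|^2}$. Hence
$$\Phi(z_0)\ge e^{-O(k\log^{10}n)}.$$

**Step 4: the radial direction.** If $S=\emptyset$, then $z_0=0$ and (ii) follows.

Otherwise, $\sum_js_j\ne0$ because $r$ is odd. Typicality then gives $b:=\|z_0\|\ge n^{-2}$, and $E_S=K\oplus\mathbb Rz_0$. Let $\mathcal K=\{x\in K:z_0+x\in2r\mathcal C\}$. For $0<t\le1$,
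$$tz_0+t\mathcal K\subseteq\mathcal C^+,\qquad\gamma_K(t\mathcal K)\ge t^{n-1}\gamma_K(\mathcal K).$$
Therefore
$$\gamma_{E_S}(\mathcal C^+)\ge\int_0^1b\,\varphi(tb)\,t^{n-1}\Phi(z_0)\,dt\ge\frac{b\,\varphi(b)}n\,\Phi(z_0)\ge e^{-O(k\log^{10}n)}.\qquad\square$$

## D Proof of Lemma 5.4

Let $l=\operatorname{codim}E$. The case $l=0$ is immediate. Otherwise, let the columns of $O$ be an orthonormal basis of $E^\perp$.

The projection of $\gamma_E$ onto $W^\perp$ is a centered Gaussian. Its covariance is at most the identity and has determinant
$$\Delta=\det(I_l-O^\top P_{W^\perp}O)=\det(O^\top P_WO).$$
Comparing densities gives $\gamma_E(\mathcal A(W))\le\Delta^{-1/2}\gamma(\mathcal A(W))$.

Represent $W$ as the range of an $n\times(k-1)$ standard Gaussian matrix $\Gamma$. Since $P_W\succeq\Gamma\Gamma^\top/\|\Gamma\|_F^2$,
$$\Delta\ge\det(O^\top\Gamma\Gamma^\top O)\,\|\Gamma\|_F^{-2l}.$$
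By Gram–Schmidt, this determinant is a product of $l$ independent chi-square variables, each with at least one degree of freedom. Each has $(-1/4)$-th moment at most two. Also $\mathbb E\|\Gamma\|_F^{2l}\le n^{2l}$. Cauchy–Schwarz gives $\mathbb E\Delta^{-1/8}\le(2^ln^{l/2})^{1/2}\le n^k$.

Finally, $\min(1,t)\le t^{1/5}$ and Hölder's inequality give
$$\mathbb E\gamma_E(\mathcal A(W))\le(\mathbb E\Delta^{-1/8})^{4/5}\,\big(\mathbb E\gamma(\mathcal A(W))\big)^{1/5}.\qquad\square$$

## E Proof of Theorem 5.5

### E.1 The upper bound

The set $\{G(z)-x^*:z\in\mathbb R^k\}$ lies in finitely many linear subspaces of dimension at most $k+1$. Almost surely, every set of $k+1$ inlier rows is injective on each of them. So a clean trial returns $x^*$, and any other point of the range satisfies at most $k$ inlier equations.

By Hoeffding's inequality, with probability at least $1-n^{-2}$ the number $I$ of inliers satisfies
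$$I-k\ge(1-\epsilon-\kappa_-)m>m/2.$$
Then $x^*$ passes the majority test and no other candidate does. Given the inlier set, the trials are independent, and each is clean with probability at least $((I-k)/m)^{k+1}$. This proves (a).

### E.2 The lower bound

For large $C$, the assumption on $\kappa_+$ implies the standing assumptions of Section 5.1 and $q\le1-\epsilon+\kappa_+$. We may assume $T\le n^k$, since otherwise the claimed bound exceeds one.

**Step 1: the generator.** Define $\chi:\mathbb R^k\to\mathbb R^k$ by $\chi(z)_i=(\min\{z_i,2\min_lz_l\})_+$. This map vanishes outside the positive orthant. It is the identity on a cone with nonempty interior, and hence on $M_0\mathbb R_+^k$ for some invertible $M_0$.

Since $k\ge2$, we can choose invertible matrices $M_{j,s}$, for $j\in[N]$ and $s\in\{\pm1\}^k$, whose cones $M_{j,s}\mathbb R^k_+$ pairwise meet only at the origin. Given orthonormal bases $O_j\in\mathbb R^{n\times k}$ of subspaces $V_j$, put
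$$G(z)=\sum_{j,s}O_j\,\mathrm{diag}(s)\,M_0^{-1}\chi(M_{j,s}^{-1}z).$$
This is a ReLU network with range $\bigcup_jV_j$. Call the union of the cones with index $j$ *slot $j$*.

Min selects the smallest $j$ for which $V_j$ attains the minimum, and returns a minimizer in that slot determined by $(f,j,O_j)$. Sample selects $j$ with probability proportional to $I_f(V_j):=\int_{V_j}e^{-f}$, and then samples within that slot. A query *opens* slot $j$ if it selects $j$ or evaluates a nonzero point of that slot. Each query opens at most one slot.

Draw $x^*$ and the data as in Section 5.1. Independently draw a uniform $j^*\in[N]$ and a uniform $(k-1)$-dimensional subspace $W$. Set $V_{j^*}=\operatorname{span}(X,W)$. Draw the other subspaces, and all the bases, uniformly and independently.

The law of $X$ is rotation invariant, so this has the form stated in the theorem. The final distribution is conditioned on (1). That changes probabilities by $O(1/n)$, so we analyze the unconditioned experiment.

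**Step 2: a reference run.** Run the algorithm on the same data with slot $j^*$ deleted, enforcing its query limits. Let $\mathcal F$ be generated by the data, $j^*$, the other bases and the randomness of this run. Given $(A,y)$, the pair $(X,B)$ is independent of $(\mathcal F,W)$.

Let $f_t$ be the function in solver call $t$ of the reference run. For a Min call, say that a subspace $V$ *wins* call $t$ if placing $V$ in slot $j^*$ would make the solver select $j^*$. For a Sample call, say that $V$ wins if
$$\xi_t<\frac{I_{f_t}(V)}{I_{f_t}(V)+Z_t},\qquad Z_t=\sum_{j\neq j^*}I_{f_t}(V_j),$$
where the $\xi_t$ are fresh uniform variables on $[0,1]$. With $V$ in slot $j^*$, we can couple the actual run to the reference run so that they agree until $V$ wins or slot $j^*$ is evaluated.

Suppose we put $V'=\operatorname{span}(g,W)$ in slot $j^*$, with a fresh $g\sim\gamma$. Then all $N$ subspaces are i.i.d. and independent of $(A,y,j^*)$. The resulting run is independent of $j^*$, so it opens that slot with probability at most $(T+\sqrt N)/N\le2N^{-1/2}$. Writing $w_t=\Pr[V'\text{ wins call }t\mid\mathcal F]$, we conclude that
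$$\mathbb Ew_t\le2N^{-1/2},\qquad\Pr[\text{the reference run evaluates in slot }j^*]\le2N^{-1/2}.\tag{7}$$

**Step 3: each call defines a convex set.** We construct convex, $W$-invariant sets $\mathcal C_t$, determined by $(\mathcal F,W)$, with two properties.

- **(P1)** If $V_{j^*}$ wins call $t$, $\xi_t\ge p$ and (1) holds, then $X\in\pm\mathcal C_t$.
- **(P2)** $\mathbb E[\gamma(\mathcal C_t^+)\mid\mathcal F]\le n^{3k}\sqrt{w_t}$.

*Min calls.* A subspace wins exactly when it meets a certain sublevel set $\mathcal L$ of $f_t$. This set is determined by $\mathcal F$, and is strict or non-strict according to the tie-breaking rule. Put $\mathcal C_t=\mathbb R^n$ if $W$ meets $\mathcal L$, and $\mathcal C_t=\bigcup_{s>0}s(\mathcal L+W)$ otherwise. Then $\operatorname{span}(x,W)$ meets $\mathcal L$ exactly when $x\in\pm\mathcal C_t$. Since $\mathcal C_t^+=\mathcal C_t$, both properties follow.

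*Sample calls.* Define
$$\Psi(x)=\int_0^\infty\!\!\int_We^{-f_t(sx+w)}\,dw\,ds,\qquad\mathcal C_t=\Big\{x:\Psi(x)\ge\frac{pZ_t}{4\sqrt n}\Big\}.$$
The set $\mathcal C_t$ is $W$-invariant. It is convex by Fact G.3, applied on $W^\perp$ to the marginal of $e^{-f_t}$. For $x\notin W$ and $s>0$,
$$I_{f_t}(\operatorname{span}(x,W))=\|P_{W^\perp}x\|\,(\Psi(x)+\Psi(-x)),\qquad\Psi(sx)=\Psi(x)/s.$$
Under (1) we have $\|X\|\le2\sqrt n$. So $X\notin\pm\mathcal C_t$ implies $I_{f_t}(V_{j^*})\le pZ_t$, which proves (P1).

For (P2), let $0<a\le1$. If $g\in\mathcal C_t^+$ and $\|P_{W^\perp}g\|\ge a$, then $I_{f_t}(V')\ge apZ_t/(8r\sqrt n)$. In that case $V'$ wins with conditional probability at least $ap/(16r\sqrt n)$. Since $\Pr[\|P_{W^\perp}g\|<a]\le a$,
$$\mathbb E[\gamma(\mathcal C_t^+)\mid\mathcal F]\le a+\frac{16r\sqrt n}{ap}\,w_t.$$
Taking $a=\sqrt{w_t}$ proves (P2).

**Step 4: each call defines a set of measurements.** By (7) and (P2), $\mathbb E\gamma(\mathcal C_t^+)\le2n^{3k}N^{-1/4}$. There are at most $n^k$ sets $S$ with $|S|\le k$. Apply Lemma 5.4 to each $E_S$ conditionally on $\mathcal F$, and then use the inequalities of Markov and Jensen. The probability that the data are typical and $\mathcal C_t$ satisfies Lemma 5.3(ii) is at most
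$$e^Hn^{2k}\big(2n^{3k}N^{-1/4}\big)^{1/5}\le p,$$
provided $C$ is large enough.

Thus, outside an event of probability $Tp+O(1/n)$, Lemma 5.3(i) gives sets $U_1,\dots,U_T$ determined by $(\mathcal F,W)$. Conditioning on $(\mathcal F,W)$ leaves the posterior of $(X,B)$ unchanged. By (7), (P1) and Lemma 5.3(i),
$$\Pr[\text{slot }j^*\text{ is opened}]\le\Pr[\text{the }U_t\text{ exist and one is nearly clean}]+3Tp+O(1/n).\tag{8}$$

**Step 5: comparison with RANSAC.** Condition on $(\mathcal F,W)$, and let $B'$ be as in Lemma 5.2(c). Suppose $|U|=k+1+b$ with $b\ge0$, and put $s=\lfloor\alpha b\rfloor$. A union bound gives
$$\Pr[|B'\cap U|\le s]\le m^sq^{k+1+b-s}\le q^{k+1}n^{\alpha b}e^{-\epsilon b/2}=q^{k+1}.$$
Here we used $m/q\le n$ and $q\le e^{-\epsilon/2}$.

The events $\{|B'\cap U_t|>\alpha(|U_t|-k-1)\}$ are increasing in $B'$. By Fact G.4, they all hold with probability at least $(1-q^{k+1})^T$. When they hold and $B\supseteq B'$, no $U_t$ is nearly clean. Since $Tp\le1/n$, inequality (8) becomes
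$$\Pr[\text{slot }j^*\text{ is opened}]\le\mathsf R_T(q)+O(1/n).$$

**Step 6: the output.** If slot $j^*$ is not opened, the algorithm returns the output $\hat x_0$ of the reference run. This vector is $\mathcal F$-measurable, so for typical data Lemma 5.2(b) gives
$$\Pr\big[|\langle\hat x_0,X\rangle|>\sqrt{8\beta\log n}\,\|\hat x_0\|\ \big|\ \mathcal F\big]\le4/n.$$
We have $\sqrt{8\beta\log n}=O(\log^3n)$, and $\|X\|^2\ge n/2$ under (1). This proves (b). $\square$

## F Proof of Theorem 5.6

Constants in this proof depend only on $d$ and $C_4$.

By (2), each layer $x\mapsto\mathrm{relu}(W_ix)$ is $2$-Lipschitz, and $e_i(x)=W_i^\top\mathrm{relu}(W_ix)-x$ is $4^{-d}$-Lipschitz. Applying (2) at a generic $x$ and at $-x$ gives $\|W_i\|\le2$.

Put $\overline W=W_1^\top\cdots W_d^\top$, and let $G_i$ denote the first $i$ layers. The telescoping identity
$$\overline WG(z)-z=\sum_{i=1}^dW_1^\top\cdots W_{i-1}^\top e_i(G_{i-1}(z))$$
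shows that $z\mapsto\overline WG(z)-z$ is $\frac13$-Lipschitz.

For fixed $z$, the uncorrupted vectors $\overline Wa_i(y_i-\langle a_i,G(z)\rangle)\in\mathbb R^k$ have mean $\mu(z)=\overline W(G(z^*)-G(z))$. Hence
$$\|z+\mu(z)-z^*\|\le\tfrac13\|z-z^*\|.$$
By the moment assumptions and Cauchy–Schwarz, their covariance has norm $O(\|z-z^*\|^2+\sigma^2)$. Let $\hat\mu(z)$ be the estimate of Fact G.5, computed from the corrupted versions of these vectors.

Set $R_t=2^{-t}R$ and $z_0=0$. Obtain $z_{t+1}$ by rounding $z_t+\hat\mu(z_t)$ to the lattice $\frac{R_t}{10\sqrt k}\mathbb Z^k$. The rounding error is at most $R_t/20$.

By a volume bound, only $e^{O(k)}$ possible values of $z_t$ lie within distance $R_t$ of $z^*$, and these values do not depend on the data. We will use at most $d+1+\log_2(R/\omega)=O(e^{k'})$ rounds. Put $\zeta=\sqrt\epsilon+\sqrt{k'/m}$. Fact G.5 and a union bound show that, with probability at least $1-e^{-k'}$, all these lattice points satisfy
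$$\|\hat\mu(z)-\mu(z)\|\le C'\zeta(R_t+\sigma).$$

Choose $c$ and $C$ so that $C'\zeta\le1/20$. If $\|z_t-z^*\|\le R_t$ and $R_t\ge20C'\zeta\sigma$, then
$$\|z_{t+1}-z^*\|\le\big(\tfrac13+\tfrac3{20}\big)R_t\le R_{t+1}.$$
Stop at the first $t$ with $R_t\le\max\{20C'\zeta\sigma,\,2^{-d}\omega\}$, and output $G(z_t)$. Since $G$ is $2^d$-Lipschitz, the error bound follows. $\square$

## G Background

**Fact G.1 (Gaussian concentration [27]).** For $|t|<n/4$, $\mathbb Ee^{t(\chi_n^2/n-1)}\le e^{2t^2/n}$. For $0<t<1$, $\Pr[|\chi_n^2/n-1|>t]\le2e^{-nt^2/8}$. For $m\le n$, the singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.

**Fact G.2 (Strong log-concavity [2]).** Let $\mu$ have density proportional to $e^{-V}$, with $\nabla^2V\succeq\Lambda\succeq aI$ and $a>0$. The Brascamp–Lieb variance inequality, applied to exponential tilts, gives
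$$\mathbb E_\mu e^{\langle s,h-\mathbb E_\mu h\rangle}\le e^{s^\top\Lambda^{-1}s/2}.$$
For any probability measure $\mu_0$ with smooth positive density and finite second moment, the transportation and logarithmic Sobolev inequalities give
$$\|\mathbb E_\mu h-\mathbb E_{\mu_0}h\|^2\le a^{-2}\,\mathbb E_{\mu_0}\|\nabla\log(d\mu_0/d\mu)\|^2 .$$

**Fact G.3 (Prékopa and Ball [4, 7]).** Marginals of log-concave functions are log-concave. If $F$ is positive, integrable and log-concave, then $\{x:\int_0^\infty F(sx)\,ds\ge\theta\}$ is convex for every $\theta>0$.

**Fact G.4 (Harris [20]).** Under a product measure on $\{0,1\}^m$, increasing events satisfy $\Pr[\bigcap_t\mathcal E_t]\ge\prod_t\Pr[\mathcal E_t]$.

**Fact G.5 (Robust mean estimation [12, 14]).** Take $m$ i.i.d. vectors in $\mathbb R^k$ with covariance of norm at most $s^2$, and let an adversary replace $\epsilon m$ of them. Suppose $t\ge1$ and $\epsilon+t/m$ is below an absolute constant. Then a polynomial-time algorithm estimates the population mean with error $O\big(s\sqrt\epsilon+s\sqrt{(k+t)/m}\big)$, with probability at least $1-e^{-t}$.
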